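# Deterministic Near-Optimal Noise Calibration for Matrix Mechanisms under Random Allocation, in Polynomial Time Independent of Bandwidth and δ

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noise calibration for matrix mechanisms under random allocation, or balls-in-bins sampling. Schuchardt and Kalinin (2026) gave the first sampling-free accountants for this setting. Their exact Rényi computation takes time exponential in the bandwidth, and they prove no bound on how much excess noise their accountants require. We give a deterministic polynomial-time approximation scheme. Fix $\varepsilon,\eta>0$, let $b$ be the number of batches per epoch, and let $\delta\le 1/(2b)$. For every non-negative strategy matrix, our algorithm returns a noise multiplier that guarantees $(\varepsilon,\delta)$-DP and is within a factor $1+\eta$ of the smallest such multiplier. The bound on its number of operations depends on neither the bandwidth nor $\delta$. In contrast, even exact Rényi accounting can require $\Omega(\sqrt{\log b})$ times the optimal noise.

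## 1 Introduction

Differentially private training adds Gaussian noise to clipped gradients. The resulting loss of utility can be reduced by forming batches at random, and by correlating the noise across iterations with a matrix mechanism. Choquette-Choo et al. [1] combined the two using balls-in-bins sampling. They reduced the privacy analysis to a single pair of distributions, whose divergence they estimate by Monte Carlo sampling. The estimate can fail, and typically needs at least $1/\delta$ samples [1, 2].

For uncorrelated noise, Feldman and Shenfeld [3, 4] compute the privacy loss distribution accurately without sampling. Their method uses the independence of the component likelihood ratios, which correlation destroys.

Schuchardt and Kalinin [5] treat correlated noise deterministically. For a $p$-banded strategy matrix, they compute the "remove" Rényi divergence of integer order $\alpha$ in time $O(bp\alpha^{2p})$ [5, Lemma 4.3]. They also give a #P-hardness argument for evaluating the underlying sum exactly on general matrices. For wide bands they truncate the Gram matrix or use conditional composition, in both cases without an approximation guarantee.

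There is a similar gap for the related problem of approximating total variation distance between mixtures of product distributions. A recent randomized scheme is polynomial in the number of components [6], while the deterministic scheme of [7] is exponential in it.

We show that a factor $1+\eta$ in the noise is enough to remove the sampling, the exponential cost and the dependence on $\delta$.

**Contribution**

- We give a deterministic polynomial-time approximation scheme for the optimal noise multiplier, for all non-negative strategy matrices (Theorem 3.1). To our knowledge, it is the first.
- We show that halfspace tests determine this multiplier up to a factor $1+\eta$ once $\log(1/\delta)$ is large compared with $\log b$ (Corollary 6.3).
- We show that Rényi accounting can lose an unbounded factor in the noise, regardless of computational budget (Proposition 6.4).

## 2 Background

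### 2.1 Differential privacy

The hockey-stick divergence is $H_\gamma(P\|Q)=\sup_A\,(P(A)-\gamma Q(A))$. A mechanism is $(\varepsilon,\delta)$-DP if $H_{e^\varepsilon}\le\delta$ between its outputs on every ordered pair of neighboring datasets. We write $\gamma=e^\varepsilon$, $\Phi$ for the standard normal distribution function, and $|\cdot|$ for the Euclidean norm.

### 2.2 Matrix mechanisms under random allocation

Training has $k$ epochs of $b$ batches, so $N=kb$ iterations. Each record draws a uniform $i\in[b]$ and participates in iterations $i,i+b,\dots,i+(k-1)b$. Gradients are clipped to norm 1. The mechanism adds independent $\mathcal N(0,\sigma^2)$ noise transformed by $C^{-1}$, where the strategy matrix $C\in\mathbb R_{\ge0}^{N\times N}$ is lower triangular and invertible.

For a family $m=(m_1,\dots,m_b)$ of vectors, put
$$Q=\mathcal N(0,I),\qquad P_m=\frac1b\sum_i\mathcal N(m_i,I),\qquad \delta_m(y)=H_{e^y}(P_m\|Q).$$
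Call $m$ *private* if both $H_\gamma(P_m\|Q)$ ("remove") and $H_\gamma(Q\|P_m)$ ("add") are at most $\delta$.

**Lemma 2.1** ([1, Lemma 3.2]; in this form, [2, Lemma 1]). *Let $\bar m_i=\sum_{j=0}^{k-1}C_{:,i+jb}$. The mechanism is $(\varepsilon,\delta)$-DP for all adaptively chosen clipped gradients if and only if $\bar m/\sigma$ is private.*

Let $\sigma^*$ be the smallest such $\sigma$. Every larger $\sigma$ also works, by post-processing. From now on $m$ is entrywise non-negative, and
$$P=P_m,\quad G_{ij}=\langle m_i,m_j\rangle,\quad K=\max_iG_{ii},\quad Y_i(x)=e^{\langle m_i,x\rangle-G_{ii}/2},\quad S=\frac{dP}{dQ}=\frac1b\sum_iY_i .$$

### 2.3 Gaussian tools

**Ehrhard's inequality** [8]. For convex $A,A'$, the function $\lambda\mapsto\Phi^{-1}(Q(\lambda A+(1-\lambda)A'))$ is concave on $[0,1]$. Since $\log S$ is convex, this has two consequences.

- **(E1)** The function $y\mapsto\Phi^{-1}(Q(\log S\le y))$ is concave.
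- **(E2)** For $A=\{S>c\}$ and a vector $w\ge0$, the function $\rho\mapsto\Phi^{-1}(\mathcal N(\rho w,I)(A))$ is convex. It is also non-decreasing because $m\ge0$, and $|w|$-Lipschitz by the Neyman–Pearson lemma.

**Kahane's inequality** [9]. For convex $\varphi$ of polynomial growth, $\mathbb E_Q\varphi(S)$ does not decrease when the Gram matrix increases entrywise. Here the vectors may have any signs.

**Deterministic Johnson–Lindenstrauss lemma** [10]. One can map $b+1$ points into dimension $O(\xi^{-2}\log 2b)$ in deterministic polynomial time, preserving squared distances within factors $1\pm\xi$.

We also use the elementary bound
$$\Phi(y-z)=\int_z^\infty \Phi'(x)e^{xy-y^2/2}\,dx\ \ge\ \Phi(-z)\,e^{zy-y^2/2}\qquad(y\ge0).\tag{1}$$

## 3 Problem statement

We want to approximate $\sigma^*$ from above without randomness. We count real arithmetic operations and evaluations of $\exp$, $\log$, $\Phi$ and $\Phi^{-1}$.

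**Theorem 3.1.** *For every $\eta\in(0,1)$ there is a deterministic algorithm that, given any non-negative strategy matrix, any $\varepsilon\in[\eta,1/\eta]$ and any $\delta\in(0,1/(2b)]$, returns $\hat\sigma$ with*
$$\sigma^*\le\hat\sigma\le(1+\eta)\sigma^* .$$
*It uses $\mathrm{poly}(N)+O_\eta(1)\cdot b^{\mathrm{poly}(1/\eta)}$ operations.*

The condition on $\delta$ covers the usual requirement $\delta\le1/(\text{number of records})$ whenever the expected batch size is at least two.

**Reduction to a test.** Assume $\eta\le1/10$, and put $m^+=(1+\eta)m$ and $m^\circ=\sqrt{1+\eta}\,m$. We build a test that accepts whenever $m^+$ is private, and accepts only if $m$ is private.

**Constants.** Let $C_1$ be a large absolute constant, and let $C_2$ be large in terms of $C_1$. Put
$$\beta=1/\lceil C_1\eta^{-2}\rceil,\quad\theta=\beta^{14},\quad\chi=\eta\theta^2/16,\quad\omega=\theta^3,\quad\delta_*=\beta\,\Phi(-\eta^{-C_2}).$$
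If $\delta>\delta_*$, then $b=O_\eta(1)$, and Section 6 treats this case directly. Otherwise define $z$ by $\Phi(-z)=\delta/\beta$. Then
$$z\ge\eta^{-C_2},\qquad \delta=e^{-z^2/2-O(\log z)} .$$
In particular, $z$ exceeds any fixed power of $1/\eta$ that we need.

**Norm check.** Define $z_1$ by $\Phi(-z_1)=\delta/(2\gamma)$. The test first checks that
$$\Phi\big((1+\eta)\sqrt K-z_1\big)\le 3b\delta/2.\tag{2}$$

**Lemma 3.2.** *If $m^+$ is private, then (2) holds. If (2) holds, then $(1+\eta)\sqrt K\le z_1+1$. If also $\delta\le\delta_*$, then*
$$(1+\eta)\sqrt K\le 4z/3,\qquad z\sqrt K\le B:=3\log(3b\gamma).\tag{3}$$

Sections 4 and 5 assume (2) and $\delta\le\delta_*$. All proofs are in the appendix.

**The scale of an outcome.** An outcome $x$ gives the posterior $\pi_x(i)=Y_i(x)/(bS(x))$ on the record's batch. For non-empty $J\subseteq[b]$, let $u_J$ be the mean of $m_i$ under $\pi_x(\cdot\mid J)$. Let $J(x)$ be the first maximizer, in a fixed order, of
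$$\omega z|u_J|+\log\pi_x(J).$$
Define the *scale* $s(x)=z|u_{J(x)}|\le z\sqrt K$. Comparison with $J=[b]$ gives
$$\pi_x(J(x))\ge e^{-\omega s(x)}.\tag{4}$$
One accountant handles outcomes with $s(x)<\theta z^2$, and a second handles the rest.

## 4 Overlap accountant

The Rényi formula of [5] rests on the identity
$$\mathbb E_Q\prod_{l=1}^nY_{r_l}=e^{U(r)},\qquad U(r)=\sum_{l<l'}G_{r_lr_{l'}}.\tag{5}$$
The average of $e^U$ can be dominated by outcomes of probability far below $\delta$. We replace it with one polynomial statistic for each scale in
$$\mathcal S=\big\{s=(\varepsilon/2)(1+\beta)^j:\ j=0,1,\dots,\ \ s\le\min(\theta z^2,z\sqrt K)\big\}.$$
For $s\in\mathcal S$ put
$$\ell=3+\log\frac{z^2K}{s^2},\quad R=\frac{\lceil3\ell^2\rceil}{\beta^3},\quad t=\Big\lceil\frac{R^2}{\beta^3}\Big(1+\frac{2\ell}{\omega s}\Big)^2\Big\rceil,\quad D=(R-1)\Big\lfloor\frac{ts}{R-1}\Big\rfloor .$$
Split a tuple $r\in[b]^{Rt}$ into $R$ blocks of length $t$. Let $W_j$ be the sum of the vectors $m_i$ over the $j$th block. Define
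$$F_s(r)=\prod_{j<j'}\Big(\frac{z^2\langle W_j,W_{j'}\rangle}{D^2}\Big)^{D/(R-1)},\qquad Z_s=\mathbb E_{r\text{ uniform}}F_s(r),\qquad\Theta_s=e^{Rt(\varepsilon-(1+\eta/2)s)} .$$
Counted with multiplicity, $F_s$ has $RD/2$ factors, and each block occurs in $D$ of them. The accountant compares $Z_s$ with $\Theta_s$.

**Lemma 4.1.** *If $Z_s\le3\Theta_s$ for all $s\in\mathcal S$, then $P(S\ge\gamma,\ s(x)<\theta z^2)\le\delta e^{-\eta z^2/4}$.*

**Lemma 4.2.** *If $m^+$ is private, then $Z_s\le\Theta_s$ for all $s\in\mathcal S$.*

The choice of $J(x)$, and its use in Lemma 4.1, are inspired by the spreadness and sifting arguments of Kelley and Meka [11].

To prove Lemma 4.2, we turn a large value of $Z_s$ into a halfspace that violates privacy. Correlation rounding [12] first reduces the mutual information between two blocks. The next lemma then supplies the halfspace's direction.

**Lemma 4.3.** *Let $(X,X')$ be an exchangeable pair with finite range and mutual information $I$. Let $W=W(X)$ and $W'=W(X')$ be non-negative vectors with $\langle W,W'\rangle>0$ almost surely. For every integer $\kappa\ge1$ there is a random unit vector $v\ge0$ such that*
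$$\mathbb E\log\langle W,W'\rangle\le2\,\mathbb E\log\langle W,v\rangle+\frac I\kappa,\qquad I(X;v)\le I+2(\kappa-1)\,\mathbb E\log\frac{|W||W'|}{\langle W,W'\rangle}.$$

The proof conditions on sampled coordinates and takes the square root of a coordinate distribution. Barak, Kelner and Steurer [13] used this idea for non-negative tensors. What we need here is that the information cost is only logarithmic in the ratio of norms to overlap. This keeps $R$ and $t$ polynomial in $\ell$, and gives the following running time.

**Lemma 4.4.** *Numbers $\hat Z_s$ with $|\hat Z_s-Z_s|\le\Theta_s$ for all $s\in\mathcal S$ can be computed deterministically from $G$ in $(2b)^{\mathrm{poly}(1/\eta)}$ operations.*

## 5 Projection accountant

At large scales, a slight reduction of the noise raises the privacy loss to order $z^2$. The next two lemmas relate our target to the privacy profile at that level.

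**Lemma 5.1.** *We have $P(S\ge\gamma,\ s(x)\ge\theta z^2)\le e^{3\omega z^2}\,\delta_{m^\circ}(\chi z^2)$.*

**Lemma 5.2.** *If $m^+$ is private, then $\delta_{m^\circ}(\chi z^2/2)\le2\delta e^{-10\omega z^2}$.*

So large a privacy loss survives projection to dimension $O_\eta(\log 2b)$. We can therefore follow Meka's approach to Gaussian suprema [14]: project, apply a comparison inequality, and integrate on a grid.

**Lemma 5.3.** *In $(2b)^{\mathrm{poly}(1/\eta)}$ operations one can deterministically compute from $G$ a number $\hat\Delta$ with*
$$\delta_{m^\circ}(\chi z^2)\le\hat\Delta\le\delta_{m^\circ}(\chi z^2/2)+e^{-z^2}.$$

## 6 Calibration and comparison

**Lemma 6.1.** *If $\delta>\delta_*$ and (2) holds, there is a test using $O_\eta(1)$ operations that accepts if $m^+$ is private, and only if $m$ is private.*

> **Algorithm 1: Privacy test**
>
> 1. If (2) fails, reject.
> 2. If $\delta>\delta_*$, answer using Lemma 6.1.
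> 3. If $\hat Z_s>2\Theta_s$ for some $s\in\mathcal S$, reject.
> 4. If $\hat\Delta>\delta e^{-5\omega z^2}$, reject.
> 5. Accept.

**Theorem 6.2.** *Algorithm 1 accepts if $m^+$ is private. If it accepts, then $m$ is private.*

A geometric search over $\sigma$ now gives Theorem 3.1. The proof also shows that linear tests are nearly optimal for small $\delta$.

**Corollary 6.3.** *There is an absolute constant $C_3$ with the following property. Let $\eta\le1/10$, $\varepsilon\in[\eta,1/\eta]$ and $\log(1/\delta)\ge\eta^{-C_3}\log 2b$. If $P_{(1+\eta)m}(A)\le e^\varepsilon Q(A)+\delta$ for every halfspace $A$, then $m$ is private.*

**Comparison with Rényi accounting.** The accountant of [5] converts an upper bound $\rho$ on the Rényi divergence of order $\alpha$ into
$$\delta(\alpha,\varepsilon)=(\alpha-1)^{-1}(1-1/\alpha)^\alpha e^{(\alpha-1)(\rho-\varepsilon)}.$$
A faster algorithm for $\rho$ could not give Theorem 3.1.

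**Proposition 6.4.** *Let $C=I$, $k=1$ and $\delta=b^{-2}$, with $\varepsilon>0$ fixed and $b\to\infty$. Then $\sigma^*=O(1/\sqrt{\log b})$. However, $\delta(\alpha,\varepsilon)\le\delta$ for some real $\alpha>1$ requires $\sigma^2\ge(1-o(1))/(1+\varepsilon)$.*

## 7 Conclusion

For fixed $\varepsilon$ and every $\delta\le1/(2b)$, the optimal noise multiplier under random allocation can be approximated to any fixed accuracy in deterministic polynomial time. This holds for all non-negative strategy matrices, whether banded or dense.

**Limitations and future work.** The result is theoretical. The exponent $\mathrm{poly}(1/\eta)$ is far too large for practical use, and we report no experiments. We do not treat $\delta>1/(2b)$, values of $\varepsilon$ tending to zero or infinity, or signed strategy matrices. We leave open whether a deterministic algorithm can also be polynomial in $1/\eta$.

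## A Proofs for Section 3

**Proof of Lemma 3.2.** Let $y=(1+\eta)\sqrt K$, and let $v$ be the direction of a longest $m_i$. The halfspace $\{\langle x,v\rangle\ge z_1\}$ has $Q$-measure $\delta/(2\gamma)$ and $P_{m^+}$-measure at least $\Phi(y-z_1)/b$. So privacy of $m^+$ implies (2).

Since $3b\delta/2\le3/4<\Phi(1)$, condition (2) gives $y\le z_1+1$. If $\delta\le\delta_*$, then $z\le z_1\le z+1$, so $y\le4z/3$. By (1) and (2),
$$zy/3\le z_1y-y^2/2\le\log(3b\gamma).\qquad∎$$

## B Proofs for Section 4

We first check that every $s\in\mathcal S$ satisfies
$$(1-\beta)ts\le D\le ts,\qquad 1/\beta\le Rts\le\beta z^2.\tag{6}$$
Since $s\ge\eta/2$, we have $ts\ge R/\beta$. This gives all but the last inequality.

For the last, put $n_s=z^2/s\ge\beta^{-14}$. By (3), $3\le\ell\le4+2\log n_s$. Also
$$Rt=O\big(\beta^{-12}\ell^8(1+1/(\omega s))^2\big).$$
If $s\ge1/\omega$, this is at most $\beta n_s$ because $\beta$ is small. If $s<1/\omega$, it is at most $\beta n_s$ because $n_s\ge\omega z^2$, $s\ge\eta/2$ and $z$ is large.

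### B.1 Proof of Lemma 4.1

**A moment inequality.** Let $F\ge0$ be a function on $[b]^n$. By (5),
$$\mathbb E_Q\big[S^n\,\mathbb E_{r\sim\pi_x^{\otimes n}}[Fe^{-U}]\big]=\mathbb E_{r\text{ uniform}}F.$$
Hence every event $E\subseteq\{S\ge\gamma\}$ satisfies
$$\gamma^{n-1}P(E)\,\inf_{x\in E}\mathbb E_{\pi_x^{\otimes n}}[Fe^{-U}]\ \le\ \mathbb E_{\text{uniform}}F.\tag{7}$$
For a given $x$, write $\pi=\pi_x(\cdot\mid J(x))$, $u=u_{J(x)}$ and $q=|u|^2$. Then $\mathbb E_{\pi^{\otimes n}}U\le n^2q/2$.

**The smallest scales.** Take $E=\{S\ge\gamma,\ s(x)<\varepsilon/2\}$, $F=1$ and $n=\lceil z^2/\varepsilon\rceil$. By (4) and Jensen's inequality, the infimum in (7) is at least $\exp(-n\omega\varepsilon/2-n^2\varepsilon^2/(8z^2))$. Thus $P(E)\le\gamma e^{-0.8z^2}$.

The remaining outcomes are covered by the events
$$E_s=\{S\ge\gamma,\ s\le s(x)<(1+\beta)s\},\qquad s\in\mathcal S .$$
Fix $s$ and $x\in E_s$.

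**Second moment of the overlaps.** Let $\lambda=1/(\omega z)$. By maximality of $J(x)$, each non-empty $J'\subseteq J(x)$ has $|u_{J'}|\le|u|+\lambda\log(1/\pi(J'))$. Applied to level sets, this gives
$$\pi\big(\langle m_i,v\rangle\ge|u|+\lambda y\big)\le e^{-y}$$
for all unit $v$ and $y\ge0$. Therefore $\mathbb E_\pi\exp((\langle m_i,v\rangle-|u|)/(2\lambda))\le2$. By the Gibbs variational principle, every distribution $\rho$ on $J(x)$ satisfies
$$|\mathbb E_\rho m_i|\le|u|+2\lambda\,(\mathrm{KL}(\rho\|\pi)+1).$$

For a coordinate $a$ with $u_a>0$, let $\rho_a(i)=\pi(i)m_{ia}/u_a$. This is a distribution because $m\ge0$. Put $c_a=\mathbb E_\pi m_{ia}^2/u_a^2\ge1$. Jensen's inequality gives $\mathrm{KL}(\rho_a\|\pi)\le\log c_a$, and we have $\sum_au_a^2c_a\le K$. The function $c\mapsto(|u|+2\lambda\log(ec))^2$ is increasing and concave on $[1,\infty)$. Hence
$$\mathbb E_{\pi\otimes\pi}G_{ij}^2=\sum_au_a^2\,|\mathbb E_{\rho_a}m_i|^2\le q\Big(\sqrt q+2\lambda\log\frac{eK}q\Big)^2\le q^2\Big(1+\frac{2\ell}{\omega s}\Big)^2,\tag{8}$$
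where the last step uses $\sqrt q\ge s/z$.

**Good tuples.** Draw $r\sim\pi^{\otimes Rt}$. For $j\ne j'$, the variable $\langle W_j,W_{j'}\rangle/t^2$ has mean $q$. It is an average, over $t$ cyclic shifts, of means of $t$ independent overlaps. Its variance is therefore at most $\mathbb E_{\pi\otimes\pi}G_{ij}^2/t$.

Call $r$ *good* if $\langle W_j,W_{j'}\rangle\ge(1-\beta)t^2q$ for all $j<j'$. By (8), Chebyshev's inequality and the choice of $t$, this has probability at least $1-\beta$. A good tuple has $F_s\ge(1-\beta)^{RD/2}$.

**Applying (7).** Let $g=\lfloor z^2/(Rts)\rfloor$ and $n=gRt$. By (6), $g\le\beta z^2$ and $(1-\beta)z^2\le ns\le z^2$. Split $n$ indices into $g$ groups of size $Rt$, and let $F$ be the product of $F_s$ over the groups.

Each term of $U$ is non-negative and involves at most two groups. So under $\pi^{\otimes n}$, conditioned on all groups being good, $U$ has mean at most $(1-\beta)^{-2}n^2q/2$. Also $n^2q\le(1+\beta)^2z^2$ and $gRD\le z^2$. By (4) and Jensen's inequality,
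$$\mathbb E_{\pi_x^{\otimes n}}[Fe^{-U}]\ge e^{-\omega(1+\beta)ns}(1-\beta)^{g+gRD/2}\,e^{-n^2q/(2(1-\beta)^2)}\ge e^{-z^2/2-O(\beta)z^2}.$$
The right side of (7) is $Z_s^g\le3^g\gamma^ne^{-(1+\eta/2)ns}$. Thus
$$P(E_s)\le\gamma\,e^{-z^2/2-\eta z^2/2+O(\beta)z^2}.$$
Summing over the $O(\beta^{-1}\log z)$ scales proves the lemma. ∎

### B.2 Proof of Lemma 4.3

Given $(X,X')$, draw coordinates $a_1,\dots,a_\kappa$ independently, each equal to $a$ with probability $W_aW'_a/\langle W,W'\rangle$. By telescoping, there is $j\le\kappa$ such that $A=(a_1,\dots,a_{j-1})$ and $a=a_j$ satisfy
$$I(X;X'\mid A)-I(X;X'\mid A,a)\le I/\kappa.\tag{9}$$
Let $v$ be the entrywise square root of the law of $a$ given $A$.

**First inequality.** Write $\mathsf H$ for entropy. Jensen's inequality, conditionally on $(X,A)$, gives
$$\mathbb E\log\frac{W_av_a}{\Pr(a\mid X,A)}\le\mathbb E\log\langle W,v\rangle .$$
Equivalently,
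$$\mathbb E\log W_a\le\mathbb E\log\langle W,v\rangle+\tfrac12\mathsf H(a\mid A)-\mathsf H(a\mid X,A).$$
The same holds for $W'$. By the definition of $a$,
$$\mathbb E\log\langle W,W'\rangle=\mathbb E\log W_a+\mathbb E\log W'_a+\mathsf H(a\mid X,X',A).$$
Combining these and using exchangeability,
$$\mathbb E\log\langle W,W'\rangle-2\,\mathbb E\log\langle W,v\rangle\le I(a;X\mid A)-I(a;X\mid X',A).$$
Expanding $I(X;X',a\mid A)$ in both orders shows that the right side equals the left side of (9).

**Second inequality.** Let $p_X(A)=\prod_{l<j}(W_{a_l}^2/|W|^2)$, which is a distribution on strings of $j-1$ coordinates. Let $\nu$ be its average over $X$. Then
$$\Pr(A\mid X,X')=c\sqrt{p_X(A)p_{X'}(A)},\qquad c=\Big(\frac{|W||W'|}{\langle W,W'\rangle}\Big)^{j-1}.$$
The expression $\Pr(X)\Pr(X')\,p_X(A)p_{X'}(A)/\nu(A)$ defines a probability distribution on triples $(X,X',A)$. The KL divergence of the true law from it is non-negative, so
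$$0\le I+2\,\mathbb E\log c-\mathbb E\log\frac{\Pr(A\mid X,X')}{\nu(A)}.$$
The last expectation is at least $I(X,X';A)\ge I(X;v)$. ∎

### B.3 Proof of Lemma 4.2

In this proof the block sums are formed from $m^+$. This replaces $Z_s$ by $Z^+=(1+\eta)^{RD}Z_s$. We show that
$$R^{-1}\log Z^+\le t(\varepsilon+\beta)-(1-4\beta)D.\tag{10}$$
This suffices, because (6), $s\ge\eta/2$ and $\beta\le\eta^2/C_1$ then give
$$\frac{\log Z_s}{Rt}\le\varepsilon+\beta-\big(1-4\beta+\log(1+\eta)\big)(1-\beta)s\le\varepsilon-(1+\eta/2)s .$$
We may assume $\log Z^+\ge-RD$, since otherwise (10) is immediate.

**Halfspaces.** Let $v\ge0$ be a unit vector. The halfspace $\{\langle x,v\rangle\ge z\}$ has $Q$-measure $\Phi(-z)=\delta/\beta$. By privacy, its $P_{m^+}$-measure is at most $(\gamma+\beta)\Phi(-z)$. With $f(y)=zy-y^2/2$, inequality (1) gives
$$\frac1b\sum_ie^{f(\langle m_i^+,v\rangle)}\le e^{\varepsilon+\beta}.$$
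By (3), the arguments of $f$ lie in $[0,4z/3]$. On this interval $f(y)\ge zy/3$, and so $zy\le f(y)+5f(y)^2/z^2$.

For a block $X=(i_1,\dots,i_t)$ with sum $W$, put $V(X,v)=\sum_lf(\langle m_{i_l}^+,v\rangle)$. We obtain
$$\mathbb E_{X\text{ uniform}}\,e^{V}\le e^{t(\varepsilon+\beta)},\qquad z\langle W,v\rangle\le V(1+5V/z^2).\tag{11}$$

**Tilting.** Give the blocks $X_1,\dots,X_R$ the joint law $\mu$ proportional to $F_s$. This law is exchangeable. Put
$$\bar h=\frac1R\,\mathrm{KL}(\mu\|\text{uniform}),\qquad y=\mathbb E_\mu\log\frac{z^2\langle W_1,W_2\rangle}{D^2}.$$
Then
$$R^{-1}\log Z^+=Dy/2-\bar h.\tag{12}$$
By (6), we always have $z^2|W_1||W_2|/D^2\le ez^2K/s^2=e^{\ell-2}$. Together with $\log Z^+\ge-RD$, this gives $-2\le y\le\ell-2$. It follows that
$$\bar h\le D\ell/2,\qquad\mathbb E_\mu\log\frac{|W_1||W_2|}{\langle W_1,W_2\rangle}\le\ell.\tag{13}$$

**Conditioning.** Let $h_j$ be the expected KL divergence from uniform of the law of $X_{j+1}$ given $X_{\le j}$. The chain rule and exchangeability give
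$$\sum_{j=0}^{R-1}h_j=R\bar h,\qquad h_{j+1}-h_j=I(X_{j+1};X_{j+2}\mid X_{\le j})\ge0 .$$
Hence $h_{\beta R}\le\bar h/(1-\beta)\le D\ell$. Some $j<\beta R$ therefore satisfies
$$h_j\le\frac{\bar h}{1-\beta},\qquad I:=h_{j+1}-h_j\le\frac{D\ell}{\beta R}.$$

For each value of $X_{\le j}$, apply Lemma 4.3 to $(X_{j+1},X_{j+2})$ with $\kappa=\lfloor I/\beta\rfloor+1$. Averaging over $X_{\le j}$ and using (13), we get a random unit vector $v\ge0$ with
$$\frac y2\le\mathbb E\log\frac{z\langle W_{j+1},v\rangle}D+\frac\beta2,\qquad I(X_{j+1};v\mid X_{\le j})\le\frac{3I\ell}\beta\le\beta D .$$

Let $\bar V=\mathbb E\,V(X_{j+1},v)$. The first part of (11) and the Gibbs variational principle, applied conditionally on $(X_{\le j},v)$, give
$$\bar V\le t(\varepsilon+\beta)+h_j+\beta D .$$
The second part of (11) and Jensen's inequality give
$$y/2\le\log(\bar V/D)+5\bar V/z^2+\beta/2 .$$
By (6), $5D/z^2\le\beta$. Substituting into (12),
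$$R^{-1}\log Z^+\le D\log(\bar V/D)-(1-2\beta)\bar V+t(\varepsilon+\beta)+\tfrac32\beta D .$$
The first two terms sum to at most $-D-D\log(1-2\beta)\le-(1-\tfrac52\beta)D$. This proves (10). ∎

### B.4 Proof of Lemma 4.4

We shrink the index set by greedy kernel approximation, as in [15]. Let $\phi_i=(1,m_i/\sqrt K)^{\otimes D}$, and let $\bar\phi$ be the average of these vectors. Their inner products $(1+G_{ij}/K)^D\le2^D$ can be computed from $G$.

Choose $i_1,\dots,i_M$ in turn, each minimizing the norm of the running sum of $\phi_{i_l}-\bar\phi$. A uniformly random choice would increase the squared norm by at most $2^D$ in expectation, so the greedy choice increases it by at most $2^D$. The mean of the selected vectors is thus within $2^{D/2}/\sqrt M$ of $\bar\phi$.

Fix all arguments of $F_s$ except one index $i$. Then $D$ factors have the form $c+\langle m_i,c'\rangle$ with $|c|\le e^\ell$ and $\sqrt K|c'|\le e^\ell$. The other factors are constants in $[0,e^\ell]$. Hence $F_s=\langle\phi_i,\psi\rangle$ for some $\psi$ with $|\psi|\le2^{D/2}e^{\ell RD/2}$.

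Let $\hat Z_s$ be the average of $F_s$ over the $M^{Rt}$ tuples of selected indices. Replacing the distribution of one argument at a time gives
$$|\hat Z_s-Z_s|\le Rt\,2^De^{\ell RD/2}/\sqrt M .$$
Since $\Theta_s\ge e^{-2Rts}$, it suffices to take $\log M=O(Rts\ell)$.

We have $R,t\le(\ell/\eta)^{O(1)}$. By (3), $s\le B$ and $\ell\le3+2\log(B/s)$. Therefore
$$\log M^{Rt}\le\eta^{-O(1)}\,s\,\big(3+2\log(B/s)\big)^{O(1)}\le\eta^{-O(1)}B\le\eta^{-O(1)}\log 2b .$$
There are $O(\beta^{-1}\log(B/\eta))$ scales, which completes the proof. ∎

## C Proofs for Section 5

**Proof of Lemma 5.1.** Let $T=\{S\ge\gamma,\ s(x)\ge\theta z^2\}$. For $x\in T$, let $v(x)$ be the direction of $u_{J(x)}$. Under $\pi_x(\cdot\mid J(x))$, the variable $\langle m_i,v(x)\rangle$ has mean at least $\theta z$ and is at most $2z$. With (4), this gives
$$\pi_x\big(\langle m_i,v(x)\rangle\ge\theta z/2\big)\ge p_0:=\tfrac\theta4e^{-2\omega z^2}.$$

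Append a second observation $x'$ with fresh standard Gaussian noise. Under $P$ its mean is $\sqrt\eta\,m_i$, for the same hidden index $i$ as $x$. Under $Q$ its mean is zero. The enlarged pair has Gram matrix $(1+\eta)G$, so its profile is $\delta_{m^\circ}$.

Consider the event $A=\{x\in T,\ \langle x',v(x)\rangle\ge\sqrt\eta\,\theta z/2\}$. We have $P(A)\ge P(T)p_0/2$ and $Q(A)\le Q(T)e^{-2\chi z^2}\le P(T)e^{-2\chi z^2}$. Hence
$$\delta_{m^\circ}(\chi z^2)\ge P(T)\big(p_0/2-e^{-\chi z^2}\big)\ge P(T)e^{-3\omega z^2}.\qquad∎$$

**Proof of Lemma 5.2.** Let $y=\chi z^2/2$ and $A=\{dP_{m^\circ}/dQ>e^y\}$, which we may assume is non-empty. Put $a_i(\rho)=\Phi^{-1}(\mathcal N(\rho m_i^+,I)(A))$. By (E2),
$$P_{m^+}(A)\ge P_{m^\circ}(A)\ge e^yQ(A)\ge3\gamma Q(A).$$
Privacy of $m^+$ now gives $P_{m^+}(A)\le3\delta/2$. Since $\delta\le1/(2b)$, each $\Phi(a_i(1))\le3/4$, and so $a_i(1)\le1$.

The function $h=-\log\Phi$ is decreasing, with $1/3\le h''\le1$ on $(-\infty,1]$. Indeed, $h''$ is decreasing and lies in $(0,1)$ by [16], and $h''(1)>0.37$.

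Write $m^\circ=(1-\tau)m^+$, where $\tau\ge\eta/3$. Put $c=\tau^2/3$ and $\Delta=a_i(1)-a_i(0)\ge0$. Convexity gives $a_i(1-\tau)\le a_i(1)-\tau\Delta$. Therefore
$$h(a_i(1-\tau))-h(a_i(1))\ \ge\ \tau\Delta\,|h'(a_i(1))|+\frac{\tau^2\Delta^2}6\ \ge\ c\,\big(h(a_i(0))-h(a_i(1))\big).$$
That is, $\Phi(a_i(1-\tau))\le\Phi(a_i(1))^{1-c}Q(A)^c$. Averaging over $i$ and using Jensen's inequality,
$$\delta_{m^\circ}(y)\le P_{m^\circ}(A)\le P_{m^+}(A)^{1-c}Q(A)^c\le\tfrac32\delta e^{-cy}.$$
Finally, $cy\ge\eta^3\theta^2z^2/864\ge10\omega z^2$. ∎

**Proof of Lemma 5.3.** Let $a=\chi z^2/6$ and $\nu=\chi z/24$. Apply the Johnson–Lindenstrauss lemma to $0,m_1^\circ,\dots,m_b^\circ$, whose norms are at most $2z$. We obtain vectors $\tilde m_i$ in dimension $r=O(\chi^{-4}\log 2b)$ whose Gram matrix is entrywise within $\nu^2$ of that of $m^\circ$.

Adding $\nu^2$ to every Gram entry multiplies the likelihood ratio by an independent factor $\Lambda=e^{\nu\xi-\nu^2/2}$, with $\xi$ standard normal. This factor has mean 1, and
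$$\mathbb E[\Lambda;\Lambda>e^a]=\Phi(\nu/2-4z)\le e^{-2z^2}.$$
Kahane's inequality thus gives, for every $y$,
$$\delta_{m^\circ}(y+a)\le\delta_{\tilde m}(y)+e^{-2z^2},\qquad\delta_{\tilde m}(y+a)\le\delta_{m^\circ}(y)+e^{-2z^2}.\tag{14}$$

Since $|\tilde m_i|\le3z$, the log-likelihood ratio for $\tilde m$ is $3z$-Lipschitz. Tile $\mathbb R^r$ with axis-parallel cubes of diameter $a/(3z)$, so that it varies by at most $a$ on each cube. Keep the cubes that meet the centered ball of radius $\sqrt r+5z$. The others have total $P_{\tilde m}$-measure at most $e^{-2z^2}$, by Gaussian concentration. Put
$$\Sigma=\sum_{\text{kept cubes }A}\big(P_{\tilde m}(A)-e^{\chi z^2-2a}Q(A)\big)_+ .$$
Then
$$\delta_{\tilde m}(\chi z^2-a)-e^{-2z^2}\le\Sigma\le\delta_{\tilde m}(\chi z^2-2a).$$
By (14), $\hat\Delta=\Sigma+2e^{-2z^2}$ satisfies the claimed bounds.

Since $\log 2b\le\log(1/\delta)\le z^2$, a volume bound shows that the number of kept cubes is at most
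$$\big(O((\sqrt r+z)/(\chi z))\big)^r=\chi^{-O(r)}=(2b)^{\mathrm{poly}(1/\eta)}.$$
The measure of a cube under each Gaussian component is a product of $r$ differences of values of $\Phi$. ∎

## D Proofs for Section 6 and of Theorem 3.1

**Proof of Lemma 6.1.** Here $b$ and $K$ are $O_\eta(1)$. Let $\Delta(m)$ be the larger of the two hockey-stick divergences. We claim that there is $c=c(\eta)\in(0,\delta_*/2]$ such that
$$\Delta(m)\ge\delta_*/2\quad\Longrightarrow\quad\Delta(m^+)\ge\Delta(m)+c .$$

For a superlevel set $A$ of $S$, the value $\Delta(m)$ equals either $P(A)-\gamma Q(A)$ or $\gamma P(A)-Q(A)-(\gamma-1)$. In both cases $P(A)-Q(A)\ge\delta_*/2$.

Let $a_i(\rho)=\Phi^{-1}(\mathcal N(\rho m_i,I)(A))$. Some $i$ has $\Phi(a_i(1))-\Phi(a_i(0))\ge\delta_*/2$. By (E2), this $a_i$ is bounded in absolute value by $O_\eta(1)$ on $[0,2]$, and $a_i(1+\eta)-a_i(1)\ge\eta\delta_*/2$. The other functions $a_j$ are non-decreasing. Hence $P_{m^+}(A)\ge P(A)+c$, which proves the claim.

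Privacy of $m^+$ therefore implies $\Delta(m)\le\delta-c$. Compute $\Delta(m)$ within $c/2$ by a Riemann sum in the span of the $m_i$, and accept if the result is at most $\delta-c/2$. ∎

**Proof of Theorem 6.2.** By Lemmas 3.2 and 6.1, we may assume (2) and $\delta\le\delta_*$.

Suppose $m^+$ is private. Lemmas 4.2 and 4.4 give $\hat Z_s\le2\Theta_s$. Lemmas 5.2 and 5.3 give $\hat\Delta\le2\delta e^{-10\omega z^2}+e^{-z^2}\le\delta e^{-5\omega z^2}$. So the algorithm accepts.

Conversely, suppose it accepts. Then $Z_s\le3\Theta_s$ for every $s$, and Lemmas 4.1, 5.1 and 5.3 give
$$P(S\ge\gamma)\le\delta e^{-\eta z^2/4}+\delta e^{-2\omega z^2}\le\delta e^{-\omega z^2}.\tag{15}$$
This proves the "remove" inequality.

For "add", we use (E1) to compare the two tails, following Paouris and Valettas [17]. Let $\Psi(y)=\Phi^{-1}(Q(\log S\le y))$ and $d=-\Phi^{-1}(\delta)\in[z,z+1]$. By (15),
$$Q(\log S>\varepsilon)\le\delta e^{-\omega z^2}\le\Phi(-(1+\omega/2)d),$$
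so $\Psi(\varepsilon)\ge(1+\omega/2)d$. If $\Psi(-\varepsilon)>-d$, concavity gives $\Psi(-\omega\varepsilon/8)\ge\omega d/16$. Since $z$ is large, we would then have
$$1=\mathbb E_QS\le e^{-\omega\varepsilon/8}+\gamma\,\Phi(-\omega d/16)+\delta<1 .$$
Hence $\Psi(-\varepsilon)\le-d$, and $H_\gamma(Q\|P)\le Q(S\le1/\gamma)\le\delta$. ∎

**Proof of Theorem 3.1.** Compute the Gram matrix of $\bar m$, and let $d=-\Phi^{-1}(\delta)\ge0$. Start with the $\sigma$ for which $m=\bar m/\sigma$ has $(1+\eta)\sqrt K=\min(1,\varepsilon/(d+1))$. A Gaussian shift of at most this length has privacy loss above $\varepsilon$ with probability at most $\delta$. By joint convexity of $H_\gamma$, the family $m^+$ is private, so Algorithm 1 accepts.

Divide $\sigma$ by $1+\eta$ repeatedly until the first rejection, and return the last accepted value $\hat\sigma$. By Theorem 6.2, $\bar m/\hat\sigma$ is private and $(1+\eta)^2\bar m/\hat\sigma$ is not. Hence
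$$\sigma^*\le\hat\sigma\le(1+\eta)^2\sigma^*.$$

By Lemma 3.2, there are $O(\eta^{-1}\log(B/\eta))$ rounds if $\delta\le\delta_*$, and $O_\eta(1)$ otherwise. Lemmas 4.4, 5.3 and 6.1 bound the cost of each round. Running the procedure with $\eta/10$ in place of $\eta$ proves the theorem. ∎

**Proof of Corollary 6.3.** For large $C_3$, we have $\delta\le\min(\delta_*,1/(2b))$ and $\theta z^2>B$. The proofs of Lemmas 3.2 and 4.2 use privacy only through the assumed halfspace inequalities. By (3), every outcome has $s(x)\le B<\theta z^2$, so Lemma 4.1 alone gives (15). The proof of Theorem 6.2 derives both directions of privacy from (15). ∎

**Proof of Proposition 6.4.** Take $\sigma^{-2}=c\log b$ for a small absolute constant $c$. Under both $P$ and $Q$, Gaussian tail bounds give $\max_iY_i\le b^{1/4}$ except with probability $b^{-3}$. Apart from the record's own index under $P$, the variables $\min(Y_i,b^{1/4})$ are independent with mean $1-o(1)$. By Hoeffding's inequality, $|\log S|\le\varepsilon$ except with probability $b^{-3}+e^{-\Omega(\sqrt b)}\le\delta$. Thus $\sigma^*=O(1/\sqrt{\log b})$.

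For the lower bound, $(1-1/\alpha)^{\alpha-1}\ge1/e$ and $\alpha\le e^{\alpha-1}$ give
$$\delta(\alpha,\varepsilon)\ge\exp\big(-1-(\alpha-1)(1+\varepsilon-\rho)\big).$$
So $\delta(\alpha,\varepsilon)\le b^{-2}$ forces $\rho<1+\varepsilon$ and $\alpha\ge(2\log b-1)/(1+\varepsilon)$. On the other hand, $S^\alpha\ge b^{-\alpha}\sum_iY_i^\alpha$ gives $\rho\ge\alpha/(2\sigma^2)-\log b$. Therefore
$$\sigma^2\ge\frac{\alpha}{2(\log b+1+\varepsilon)}\ge\frac{1-o(1)}{1+\varepsilon}.\qquad∎$$
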